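# Testing the simplifying assumption without fixing the vine structure

Claude

*Autonomous unpublished manuscript*

**Abstract.** Whether a $d$-dimensional copula satisfies the simplifying assumption depends on the vine structure, and all structures together generate exponentially many hypotheses. For copulas whose margins all have continuous positive densities, we prove that these hypotheses obey an exchange law. Hence the assumption holds for every regular vine if and only if $d$ independence conditions hold, each with a single conditioning variable. At the population level, a greedy search also finds a simplified C-vine whenever one exists. Under a Lipschitz condition on the bivariate margins, we obtain a consistent rank test of the assumption for all vines, with finite-sample level. Copulas that are simplified for every vine are determined by their bivariate margins. If those margins are analytic and non-degenerate, finitely many numbers determine the copula. Finally, we construct such copulas from arbitrary trees, with the Student and Clayton copulas as special cases.

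## 1 Introduction

Vine copulas (Bedford and Cooke, 2002; Aas et al., 2009) are usually fitted under the simplifying assumption, which requires the conditional copula on each edge to be constant (Hobæk Haff et al., 2010). Tests for one conditional copula with few covariates are given by Gijbels et al. (2017) and Derumigny and Fermanian (2017). Kurz and Spanhel (2022) express the assumption for a whole vine as a list of independence conditions and test these tree by tree. Their conditioning vectors have up to $d-2$ components, and their pseudo-observations require a parametric model for the lower trees. Their null hypothesis also changes with the vine, so they select the structure on a separate part of the sample.

Little is known about how the hypotheses for different structures are related. A copula that is simplified for one vine is typically not simplified for another (Nagler, 2025), and Kraus and Czado (2017) search for a suitable vine heuristically. Mroz et al. (2021) discuss universally simplified copulas, for which the choice does not matter. Derumigny (2025) proposes worst-case and best-case scores over all structures. The standard universally simplified examples are the Gaussian, Student and Clayton copulas, which Stöber et al. (2013) single out within the normal scale mixtures and the Archimedean class.

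We study the hypotheses for all structures together, assuming that every margin has a continuous positive density. The main result is an exchange law for conditioning sets. It implies that **a violation on any edge, however large its conditioning set, can be seen by conditioning on just one variable of that set**. One has to examine the joint copula of all other variables, rather than a pair. The same law shows that a simplified C-vine can be found without backtracking.

We then investigate the universally simplified copulas themselves. They share with the Gaussian copula the property of being determined by their bivariate margins. They nevertheless include exponentially many families beyond the three standard ones. We do not obtain a complete list.

Section 2 states the exchange law and the resulting equivalences. Section 3 derives the test, and Section 4 treats the selection of a C-vine. Section 5 describes the copulas in the null hypothesis, and Section 6 concludes. The proofs are in the Appendix.

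Throughout, $d\ge3$, $[d]=\{1,\dots,d\}$, and $U$ has copula $C$ with density $c$. Subscripts denote margins, and $F_{i|D}$ is the conditional distribution function of $U_i$ given $U_D$. Independence is written $\perp$. Inequalities between vectors are componentwise.

## 2 Admissible sets and stochastic interpretations of the simplifying assumption

The following assumption applies to every copula in the paper.

**Assumption 1.** For every non-empty $S\subset[d]$, the vector $U_S$ has a continuous and strictly positive density on the open cube $(0,1)^S$.

The densities may be unbounded, so tail dependence is allowed.

**Definition 1 (Conditional copula and admissible set).** For $i\notin D$, the conditional probability integral transform (CPIT) is $U_{i|D}=F_{i|D}(U_i|U_D)$. Its value at a point $u$ is written $u_{i|D}$. For $A$ disjoint from $D$, the conditional copula is
$$
C_{A;D}(w;u_D)=\mathbb P\big((U_{i|D})_{i\in A}\le w\mid U_D=u_D\big).
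$$
The set $D$ is *admissible* if $(U_{i|D})_{i\notin D}\perp U_D$.

Thus $D$ is admissible if the conditional copula of all remaining variables is constant. The empty set and all sets with at least $d-1$ elements are admissible.

Each edge of a regular vine (R-vine) has a label $(i,j;D)$. The copula is *simplified* for the vine if $C_{ij;D}(\cdot\,;u_D)$ is free of $u_D$ on every edge. It is *universally simplified* if this holds for every R-vine. The C-vine with root order $(k_1,\dots,k_d)$ has the edges $(k_r,k_s;\{k_1,\dots,k_{r-1}\})$ for $r<s$.

**Proposition 1.**

1. The copula is simplified for the C-vine with root order $(k_1,\dots,k_d)$ if and only if every set $\{k_1,\dots,k_r\}$ is admissible.
2. Let $D$ be admissible and $k\notin D$. Then $D\cup\{k\}$ is admissible if and only if
$$
H_{k|D}:\qquad (U_{i|D\cup\{k\}})_{i\notin D\cup\{k\}}\perp U_{k|D}.
$$

Write $H_k$ for $H_{k|\emptyset}$. The next theorem links hypotheses that belong to different vines.

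**Theorem 1 (Exchange law).** *Let $B\subset D$ and $k\notin D$. If $D$ and $B\cup\{k\}$ are admissible, then $D\cup\{k\}$ is admissible.*

The statement resembles the intersection property of conditional independence (Lauritzen, 1996), but it has a different cause. The conditional copula given $D\cup\{k\}$ is a function of $U_{k|D}$, and also a function of the CPITs given $B\cup\{k\}$. If it were not constant, some event $\{U_{k|D}<p\}$ would be independent of $U_k$ given $U_B$. We show that this is impossible.

**Theorem 2 (Stochastic interpretation for all vines).** *The following statements are equivalent.*

1. *The copula is universally simplified.*
2. *For each $k\in[d]$, it is simplified for at least one C-vine with first root $k$.*
3. *For each $k\in[d]$, the hypothesis $H_k:\ (U_{i|k})_{i\ne k}\perp U_k$ holds.*
4. *Every subset of $[d]$ is admissible.*

*More generally, if $H_k$ holds for all $k\in D$, then $D$ is admissible.*

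Statement 1 comprises $\binom d2(2^{d-2}-1)$ edge hypotheses, or 11,475 when $d=10$. Statement 3 replaces them by $d$ hypotheses. Each has a scalar conditioning variable, and its CPITs involve only bivariate margins. Two examples show that statement 3 cannot be weakened in the obvious ways.

**Example 1 (No hypothesis can be omitted).** Let $X_1,\dots,X_{d-1},\varepsilon$ be independent standard normal variables, and put $X_d=X_1^2+X_2^2+\varepsilon$. Conditioning on $X_k$ with $k<d$ at most shifts $X_d$, so $H_1,\dots,H_{d-1}$ hold.

Given $X_d=x$, the density of $(X_1,X_2)$ is proportional to $\exp\{(x-\frac12)r^2-\frac12r^4\}$, where $r^2=x_1^2+x_2^2$. After rescaling, this law tends to a product of normal laws as $x\to-\infty$, and to the uniform law on a circle as $x\to\infty$. The limits have continuous margins and different copulas. Hence $H_d$ fails.

**Example 2 (Pairs do not suffice).** Let $d\ge4$ and $c(u)=1+\frac12\prod_i(1-2u_i)$. Any $d-1$ components are independent, so $(U_{i|k},U_{j|k})\perp U_k$ for all distinct $i,j,k$. Every $H_k$ fails, because the conditional copula density given $U_k=u_k$ is $c(u)$ itself.

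## 3 A rank test for $H_0$: the copula is universally simplified

The hypotheses $H_k$ have the form studied by Derumigny and Fermanian (2017), with a single covariate. We give an elementary test with an explicit guarantee in every dimension.

**Assumption 2.** For a known $L<\infty$, all $i\neq k$ and all $u,v,v'\in(0,1)$,
$$
|F_{i|k}(u|v)-F_{i|k}(u|v')|\le L\,|\operatorname{logit}v-\operatorname{logit}v'|.
$$

This follows from the bound $|\partial_v^2C_{ik}(u,v)|\le L/\{v(1-v)\}$, which is familiar from empirical copula theory (Segers, 2012). Gaussian, Student and Clayton margins satisfy it for a suitable $L$.

Take $n$ independent observations with continuous univariate margins and copula $C$. Discarding observations if necessary, let $n=b^3$ for an integer $b\ge2$. For each $k$, proceed as follows.

1. Sort the observations by variable $k$. Let $\hat U_l$ be the rank of observation $l$, divided by $n$.
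2. Cut the sorted sample into $b$ consecutive blocks of size $b^2$.
3. For $i\ne k$, let $\hat W_{l,i}$ be the rank of variable $i$ of observation $l$ within its block, divided by $b^2$.

With $W=(U_{i|k})_{i\ne k}$, define
$$
T_k=\sup_{w,t}\Big|\frac1n\sum_{l=1}^n\mathbf 1\{\hat W_l\le w\}\big(\mathbf 1\{\hat U_l\le t\}-t\big)\Big|,
$$
$$
\Delta_k=\sup_{w,t}\big|\mathbb P(W\le w,\,U_k\le t)-t\,\mathbb P(W\le w)\big|,
$$
where $(w,t)$ ranges over $[0,1]^d$. By Theorem 2, $\Delta=\max_k\Delta_k$ vanishes exactly under $H_0$.

**Proposition 2.** *Let Assumption 2 hold and $\alpha\in(0,1)$. Put*
$$
\tau=9(1+L)\,d\,n^{-1/3}\log(16d^2n/\alpha).
$$
*With probability at least $1-\alpha$, we have $\max_k|T_k-\Delta_k|\le\tau$. The test that rejects when $\max_kT_k>\tau$ therefore has level $\alpha$, and has power at least $1-\alpha$ whenever $\Delta>2\tau$.*

For fixed $d$, the test is consistent against a violation on any edge of any vine. For fixed $L$ and $\Delta$ bounded away from zero, it remains consistent if $d\log n=o(n^{1/3})$. It needs neither copula families nor a selected structure. Nothing is estimated beyond the first tree, so the propagation of errors studied by Gauss and Nagler (2025) does not arise.

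The threshold is conservative, and we do not bound $\Delta$ in terms of the size of a violation on a particular edge. Also, a rejection shows only that some structure is not simplified. The next section asks whether another structure is.

## 4 A hierarchical procedure for selecting a simplified C-vine

Start with $D=\emptyset$. As long as $H_{k|D}$ holds for some $k\notin D$, add any such $k$ to $D$. Stop when none remains, and call the final set $D^*$.

**Theorem 3 (The greedy search is complete).** *The set $D^*$ does not depend on the choices made. The copula is simplified for some C-vine if and only if $D^*=[d]$. In that case, the possible runs of the procedure are exactly the root orders for which it is simplified.*

The existence of a simplified C-vine is thus decided by at most $d(d+1)/2-3$ non-trivial hypotheses, rather than by a search over $d!$ orders. Each hypothesis has one scalar conditioning variable. Its CPITs are compositions of pair-copulas from trees that have already been accepted, as in the procedure of Kurz and Spanhel (2022).

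No genericity condition is needed, and several root orders may be valid. In combinatorial terms, the sets that the procedure can reach form an antimatroid on $D^*$ (Korte et al., 1991). The theorem concerns the true hypotheses; we do not analyse the sampling error of this search.

## 5 The copulas in the null hypothesis

### 5.1 The bivariate margins determine the copula

For one fixed vine, the pair-copulas in the higher trees can be chosen freely. This freedom disappears when the assumption is imposed on all vines.

**Theorem 4.** *Two universally simplified copulas with the same bivariate margins are equal.*

For example, a universally simplified copula with the bivariate margins of a Student copula is that Student copula. Products of universally simplified copulas are again universally simplified. So for such copulas, pairwise independence between two groups of variables implies independence of the groups.

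### 5.2 Restrictions on the bivariate margins

Suppose that the functions $C_{ik}$ are real analytic on $(0,1)^2$. Put
$$
a_{ii}=1,\qquad a_{ik}=-\frac{\partial_k^2C_{ik}}{\partial_i\partial_kC_{ik}}\quad(i\ne k).
$$
Here $a_{ik}(u_i,u_k)$ is the slope of the quantile regression curve of $U_i$ on $U_k$ through the point $(u_i,u_k)$.

**Definition 2 (Regular triple).** A triple of indices is *regular* at $u\in(0,1)^d$ if its $3\times3$ matrix $M=(a_{ik}(u_i,u_k))$ is invertible, no entry of $M$ or $M^{-1}$ is zero, and no diagonal entry of $M^{-1}$ equals one.

For Gaussian and Student copulas, $M$ is the correlation matrix at the centre of the cube. A triple is regular there if its correlations and partial correlations are non-zero. For the Clayton copula with parameter $\theta>0$, all off-diagonal entries at the centre equal $1-2^{-\theta}$, so every triple is regular.

**Theorem 5 (Finitely many parameters).** *Let $C$ and $\tilde C$ be universally simplified, with real analytic bivariate margins. Suppose that every pair of indices lies in a triple that is regular for $C$ at $u$. If $C_{ij}$ and $\tilde C_{ij}$ have the same Taylor polynomial of degree six at $(u_i,u_j)$ for all $i<j$, then $C=\tilde C$.*

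Under these conditions, $28\binom d2$ numbers determine the copula. A requirement that mentions no parametric family has become a parametric one.

The next result needs no differentiability. It indicates why the known examples have densities that are singular at the boundary.

**Proposition 3.** *Let $d=3$, and let $c$ extend to a continuous positive function on the closed cube. Suppose that $F_{2|j}(t|0)\ne F_{2|j}(t|1)$ for all $t\in(0,1)$ and $j\in\{1,3\}$. Then $H_2$ and $H_3$ cannot both hold.*

### 5.3 Student–gamma tree copulas

**Definition 3.** Take any finite tree and orient its edges. Attach to each vertex $v$

- a gamma variable $G_v$ with shape $\alpha_v>0$ and unit rate;
- a centred normal vector $N_v$ of dimension $m_v\ge0$, with non-singular covariance matrix $\Sigma_v$.

Let all these be independent. The *Student–gamma tree copula* is the joint copula of
$$
R_e=\log(G_v/G_{v'})\quad\text{for the edges }e=(v,v'),\qquad
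S_v=N_v/\sqrt{G_v}\quad\text{for the vertices }v.
$$

**Theorem 6.** *Every Student–gamma tree copula satisfies Assumption 1 and is universally simplified. The conditional copula of the remaining coordinates, given one coordinate, is again a Student–gamma tree copula.*

A single vertex gives the Student copula with $2\alpha_v$ degrees of freedom. A star without normal vectors, oriented outwards and with shape one at its leaves, gives the Clayton copula. General shapes on a star give, up to reflection, the generalized beta copula of Yang et al. (2011).

To our knowledge, the general construction is new in this context. A normal vector at the centre of a star joins Student and Clayton margins in one dependent model. A path gives a one-dependent sequence.

If all $m_v=0$, two coordinates are dependent exactly when their edges meet. A tree is determined by its line graph. Hence there are at least as many distinct families in dimension $d$ as unlabelled trees with $d$ edges, a number exponential in $d$.

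## 6 Conclusion

Under Assumption 1, the simplifying assumptions for different vines are tied together by an exchange law. This reduces the assumption for all R-vines to $d$ hypotheses with one conditioning variable each. It reduces the existence of a simplified C-vine to quadratically many such hypotheses. The underlying argument also shows that a universally simplified copula contains no information beyond its bivariate margins.

Two questions remain open. We do not know whether the existence of a simplified structure among all R-vines can always be decided from polynomially many hypotheses. We also do not know whether, under Assumption 1, every universally simplified copula is a product of bivariate copulas, Student–gamma tree copulas and limits of the latter.

## Appendix

### A.1 Preliminaries and proof of Proposition 1

By Assumption 1 and Scheffé's lemma, all conditional laws are continuous in total variation in the conditioning value. So $F_{i|D}(u_i|u_D)$ is jointly continuous and is an increasing homeomorphism of $(0,1)$ in $u_i$. Its inverse is jointly continuous too.

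It follows that $C_{A;D}(w;u_D)$ is continuous in $u_D$. Constancy almost everywhere therefore implies constancy everywhere. The density of a conditional copula is a ratio of continuous positive functions evaluated at conditional quantiles, so conditional copulas again satisfy Assumption 1.

Let $D$ be admissible, and let $K$ be the law of $(U_{i|D})_{i\notin D}$. Given $U_D=u_D$, the remaining variables are obtained from $K$ by increasing homeomorphisms of the individual coordinates. Such maps preserve conditional copulas. Thus, for disjoint $A,I\subset[d]\setminus D$,
$$
C_{A;D\cup I}(\cdot\,;u_{D\cup I})=K_{A;I}\big(\cdot\,;(u_{i|D})_{i\in I}\big).\tag{A.1}
$$
For the same reason, the CPITs of $K$ given $I$ are the CPITs of $C$ given $D\cup I$. Taking $I=\{k\}$ proves part 2 of the proposition.

For part 1, suppose first that the initial segments are admissible. Each conditional pair-copula of the C-vine is then a margin of a constant conditional copula, and so is constant.

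Conversely, suppose that the C-vine is simplified, and condition on its first $r$ roots. Decompose the conditional law along the C-vine with the remaining root order. Its pair-copulas are those in trees $r+1,\dots,d-1$ of the original vine. They are constant, and they determine the conditional copula through the pair-copula decomposition. So the first $r$ roots form an admissible set. ∎

### A.2 Proof of Theorem 1

**Lemma 1.** *Let $X,T$ be real random variables with $\mathbb P(X=T)=0$ and $p=\mathbb P(X<T)\in(0,1)$. The event $\{X<T\}$ cannot be both independent of $X$ and independent of $T$.*

*Proof.* Otherwise, for every $z$,
$$
\begin{aligned}
\mathbb P(X\le z,\,T\le z)&=\mathbb P(X<T,\,T\le z)+\mathbb P(T<X,\,X\le z)\\
&=p\,\mathbb P(T\le z)+(1-p)\,\mathbb P(X\le z).
\end{aligned}
$$
The left side is at most each of $\mathbb P(T\le z)$ and $\mathbb P(X\le z)$. So all three probabilities are equal, and the events $\{X\le z\}$ and $\{T\le z\}$ agree almost surely. Using all rational $z$ gives $X=T$ almost surely, a contradiction. ∎

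**Lemma 2.** *Let $(X,Z)$ take values in $(0,1)\times(0,1)^m$, with all marginal densities continuous and positive. Put*
$$
y(x,z)=F_{X|Z}(x|z),\qquad w(x,z)=\big(F_{Z_i|X}(z_i|x)\big)_{i\le m}.
$$
*Assume that $w(X,Z)\perp X$, which is automatic if $m=1$. If $g:(0,1)\to\mathbb R$ is continuous and $g(y(x,z))=h(w(x,z))$ everywhere for some function $h$, then $g$ is constant.*

*Proof.* The level sets of $w$ are the continuous curves
$$
x\longmapsto\big(x,\,(F^{-1}_{Z_i|X}(w_i|x))_{i\le m}\big),\qquad 0<x<1.
$$
Along each curve, $y$ ranges over an interval, possibly a single point, on which $g$ is constant.

Suppose that $g$ is not constant. Its range is then uncountable. Only countably many values can be taken by $g$ throughout an interval of positive length, since each such interval contains a rational number. Choose $p\in(0,1)$ such that $g(p)$ is none of these values.

On each curve, $y$ is then either identically $p$ or stays strictly on one side of $p$. Hence $\mathbf 1\{y<p\}$ is a function of $w$. This function is measurable, as one sees by evaluating it at $x=1/2$. So the event $E=\{y(X,Z)<p\}$ is independent of $X$.

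Now put $T=F^{-1}_{X|Z}(p|Z)$. Then $E=\{X<T\}$ and $\mathbb P(X=T)=0$. Since $\mathbb P(E\mid Z)=p$, the event is also independent of $T$. This contradicts Lemma 1. ∎

To prove the theorem, put $I=D\setminus B$ and $A=[d]\setminus(D\cup\{k\})$. We may assume that both are non-empty. Fix $a\in(0,1)^A$, and apply (A.1) to the two admissible sets $D$ and $B\cup\{k\}$. This gives
$$
C_{A;D\cup\{k\}}(a;u_D,u_k)=g(u_{k|D})=h\big((u_{i|B\cup\{k\}})_{i\in I}\big),
$$
where $g$ is a fixed continuous function on $(0,1)$.

Fix any $u_B$, and consider the conditional law of $(X,Z)=(U_k,U_I)$ given $U_B=u_B$. For this law, the arguments of $g$ and $h$ are the functions $y$ and $w$ of Lemma 2. Admissibility of $B\cup\{k\}$ gives $w(X,Z)\perp X$. So $g$ is constant. As $a$ was arbitrary, $D\cup\{k\}$ is admissible. ∎

### A.3 Proof of Theorem 2

The hypothesis $H_k$ says that $\{k\}$ is admissible. If it holds for all $k\in D$, add the elements of $D$ one at a time and apply Theorem 1 with $B=\emptyset$. This proves the final assertion, and hence $3\Rightarrow4$.

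Taking bivariate margins of the conditional copulas gives $4\Rightarrow1$. The implication $1\Rightarrow2$ is immediate, and $2\Rightarrow3$ follows from Proposition 1. ∎

### A.4 Proof of Proposition 2

We use two standard bounds for the empirical distribution function of $m$ independent, identically distributed observations. The probability that its uniform error exceeds $\eta$ is at most

- $2e^{-2m\eta^2}$ in dimension one (Massart, 1990);
- $8(m+1)^de^{-m\eta^2/32}$ in dimension $d$ (Devroye et al., 1996, Theorem 12.5).

As the test uses only ranks, we may assume uniform margins. Put $\lambda=\log(16d^2n/\alpha)$, so that $\lambda>7$.

Given all observed values of $U_k$, the blocks for variable $k$ are fixed. The true values of $U_{i|k}$ are then independent and uniform across observations, whether or not $H_k$ holds. Consequently, each of the following events fails with probability at most $\alpha/8$.

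* (a) For all $i\ne k$ and all blocks, the empirical distribution function of $U_{i|k}$ is within $\delta=\sqrt{\lambda/2}/b$ of the identity.
* (b) All observed coordinates satisfy $|\operatorname{logit}U_k|\le\lambda$.
* (c) For every $k$, the empirical distribution function of $(W,U_k)$ has uniform error at most $\eta=\sqrt{32(d+1)\lambda/n}$.

Assume that all three hold, and fix $k$. Note that $\eta\le2d\lambda/b$ and $4\delta\le2\lambda/b$.

Let $\omega_j$ be $L$ times the range of $\operatorname{logit}U_k$ in block $j$. By (b), $\sum_j\omega_j\le2L\lambda$. Choose an observed value $v$ of $U_k$ in block $j$, and put $\tilde W_i=F_{i|k}(U_i|v)$ for the observations in that block. Assumption 2 gives $|\tilde W_i-W_i|\le\omega_j$.

The empirical distribution function of $\tilde W_i$ in the block is therefore within $\delta+\omega_j$ of the identity. Since $\tilde W_i$ and $U_i$ have the same ranks, it follows that $|\hat W_i-W_i|\le\delta+2\omega_j$. By (a), for any $w_i$, the indicators $\mathbf 1\{\hat W_i\le w_i\}$ and $\mathbf 1\{W_i\le w_i\}$ differ on a fraction at most $4(\delta+\omega_j)$ of the block.

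Summing over $i$ and averaging over blocks, we find that replacing $\hat W$ by $W$ changes $T_k$ by at most $4d(\delta+2L\lambda/b)$. Replacing $\hat U$ by $U_k$ changes it by at most $\eta+1/n$. By (c), the resulting statistic is within $2\eta$ of $\Delta_k$. Hence
$$
|T_k-\Delta_k|\le(2+8L)\frac{d\lambda}b+3\eta+\frac1n\le9(1+L)\frac{d\lambda}b=\tau .\qquad∎
$$

The consistency statements follow by also applying this bound with $1/n$ in place of $\alpha$.

### A.5 Proof of Theorem 3

By Proposition 1, a step from an admissible set is allowed exactly when the enlarged set is admissible. Let two runs end in $D$ and $D'$, and suppose that $D'\not\subset D$. Let $k$ be the first element chosen by the second run that is not in $D$, and let $B$ be the set chosen before it.

Then $B\subset D$, and $B\cup\{k\}$ is admissible. Theorem 1 shows that $D\cup\{k\}$ is admissible, so the first run could have continued. This contradiction gives $D'\subset D$, and symmetry gives equality.

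By part 1 of Proposition 1, the simplified root orders are exactly the runs that end in $[d]$. ∎

### A.6 Proof of Theorem 4

First let $d=3$. Put $\varphi=\tilde c/c$, where $c$ and $\tilde c$ are the two densities. For $\{i,j,k\}=\{1,2,3\}$, we have
$$
c(u)=c_{ik}(u_i,u_k)\,c_{jk}(u_j,u_k)\,c_{ij;k}(u_{i|k},u_{j|k}),\tag{A.2}
$$
and likewise for $\tilde c$. The bivariate margins, and hence the functions $u_{i|k}$, are common to both copulas. So for every $k$, the ratio $\varphi$ is a continuous function of $(u_{i|k},u_{j|k})$.

Compute all higher CPITs under $C$. By $H_1$, a fixed homeomorphism of $(0,1)^2$ maps $(u_{2|1},u_{3|1})$ to $(u_{2|1},u_{3|12})$. By $H_2$, the same holds with 1 and 2 exchanged. Thus
$$
\varphi=g(u_{2|1},u_{3|12})=h(u_{1|2},u_{3|12})
$$
for continuous functions $g$ and $h$.

When $u_{3|12}$ is held fixed, $(u_1,u_2)$ still ranges over the whole open square. Lemma 2 with $m=1$ therefore shows that $\varphi$ is a continuous function of $u_{3|12}$ alone. By symmetry, it is also a function of $u_{2|13}$ alone.

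Now fix $u_1$, and apply Lemma 2 to the conditional law of $(U_2,U_3)$. It shows that $\varphi$ is constant. Both densities integrate to one, so $\varphi=1$.

For $d>3$ we use induction. The hypotheses $H_k$ pass to margins, so all trivariate margins of the two copulas agree. Let $K$ and $\tilde K$ be their constant conditional copulas given $U_1$. These have dimension $d-1$ and the same bivariate margins. By (A.1) and Theorem 2, they are universally simplified. Hence $K=\tilde K$. The conditional margins $F_{i|1}$ also agree, so $C=\tilde C$. ∎

### A.7 Proof of Theorem 5

By Theorem 4, it suffices to show that the three bivariate margins of a regular triple agree. Label the triple $1,2,3$. We compare Taylor series, in the manner of the classical rank bounds of web geometry (Pereira and Pirio, 2015).

**Step 1: a differential equation.** Define the vector fields $V_k=\sum_{i=1}^3a_{ik}\partial_i$. Since $u_{i|k}=\partial_kC_{ik}$, we have $V_ku_{i|k}=0$ for $i\ne k$. By $H_1$ and $H_2$, the function $u_{3|12}$ is therefore constant along the integral curves of both $V_1$ and $V_2$.

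If $V_1$, $V_2$ and their Lie bracket were independent at a point, these curves would connect that point to all points of a neighbourhood (Chow, 1939). This is impossible, since $u_{3|12}$ increases strictly in $u_3$. Hence
$$
\det(V_1,V_2,[V_1,V_2])=0.\tag{A.3}
$$
The same holds for every permutation of the indices, and for $\tilde C$.

**Step 2: the leading difference.** Let $x$ denote the displacement from $u$. Suppose that the margins do not all agree. By analyticity, there is a smallest degree $N\ge7$ at which their Taylor series differ. Write
$$
\tilde C_{ij}-C_{ij}=c_{ij}(u_i,u_j)\,P_{ij}(x_i,x_j)+O(|x|^{N+1}).
$$
The three polynomials $P_{ij}$ are indexed by unordered pairs. They are homogeneous of degree $N$ and not all zero.

Let $v_k$ be the operator $V_k$ with its coefficients frozen at $u$, and write $M^{-1}=(\beta_{ij})$. The definition of $a_{ik}$ gives
$$
\tilde a_{ik}-a_{ik}=-\partial_kv_kP_{ik}+O(|x|^{N-1}).
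$$
Subtract the two versions of (A.3). Terms of degree $N-3$ arise only when the bracket differentiates these differences. Using $\det(v_1,v_2,z)=\det M\sum_j\beta_{3j}z_j$, we obtain
$$
v_1v_2\big\{(\beta_{31}\partial_2-\beta_{32}\partial_1)P_{12}
+\beta_{33}(\partial_2P_{23}-\partial_1P_{13})\big\}=0,\tag{A.4}
$$
together with its permutations.

**Step 3: mixed terms.** Put $R=\partial_1\partial_2P_{12}$ and $\nu=\beta_{31}\partial_2-\beta_{32}\partial_1$. Apply $\partial_1\partial_2$ to (A.4) and its permutations. This removes $P_{13}$ and $P_{23}$, leaving
$$
v_1v_3\partial_1R=0,\qquad v_2v_3\partial_2R=0,\qquad v_1v_2\nu R=0.
$$
On functions of $(x_1,x_2)$, these operators are cubic forms in $(\partial_1,\partial_2)$, with
$$
v_1=\partial_1+a_{21}\partial_2,\qquad v_2=a_{12}\partial_1+\partial_2,\qquad v_3=a_{13}\partial_1+a_{23}\partial_2.
$$
No two of these linear forms are proportional, because their pairwise determinants are cofactors of $M$, up to sign. The greatest common divisor of the first two cubics is thus $v_3$. The determinant of $v_3$ and $\nu$ equals
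$$
a_{13}\beta_{31}+a_{23}\beta_{32}=1-\beta_{33}\ne0.
$$
So the three cubics have no common factor.

The first cubic is then coprime to some linear combination of the other two. Two coprime binary cubics generate every form of degree at least five, since their Sylvester matrix is invertible. As $R$ is homogeneous of degree $N-2\ge5$, all its derivatives of that order vanish. Thus $R=0$, and the same holds for the other pairs.

**Step 4: pure powers.** We now have $P_{ij}=\lambda_{ij}x_i^N+\lambda_{ji}x_j^N$. Take the coefficient of $x_1^{N-3}$ in (A.4), and in its version with 2 and 3 exchanged. Since $a_{12}$ and $a_{13}$ are non-zero,
$$
\beta_{32}\lambda_{12}+\beta_{33}\lambda_{13}=0,\qquad
\beta_{22}\lambda_{12}+\beta_{23}\lambda_{13}=0.
$$
We have $\beta_{22}\beta_{33}-\beta_{23}\beta_{32}=1/\det M\ne0$, so $\lambda_{12}=\lambda_{13}=0$. By symmetry, all $P_{ij}$ vanish. This contradicts the choice of $N$. ∎

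### A.8 Proof of Proposition 3

Suppose that $H_2$ and $H_3$ hold. All densities in (A.2) extend continuously and positively to the boundary. Equate the decompositions for $k=2$ and $k=3$ at $u=(s,t,x)$, where $s\in\{0,1\}$. With $\psi=c_{12;3}(s,\cdot)$, this gives
$$
c_{12}(s,t)\,c_{13;2}\big(s,F_{3|2}(x|t)\big)=c_{13}(s,x)\,\psi\big(F_{2|3}(t|x)\big).
$$
For $x\in\{0,1\}$, it follows that $\psi(F_{2|3}(t|x))=\kappa_x\,c_{12}(s,t)$ with constants $\kappa_x>0$. Setting $t=0$ shows that $\kappa_0=\kappa_1$.

So $\psi$ is invariant under the increasing homeomorphism $F_{2|3}(\cdot|1)\circ F_{2|3}(\cdot|0)^{-1}$. This map has no interior fixed point, so all its interior orbits converge to the same endpoint. By continuity, $\psi$ is constant.

Hence the density $c_{12}(s,\cdot)$ equals one for both $s=0$ and $s=1$. This contradicts the assumption on $F_{2|1}$. ∎

### A.9 Proof of Theorem 6

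The edge coordinates determine the gamma variables up to a common factor. Let $(r_v)$ be any positive vector with the prescribed ratios, and put $\gamma_v=\alpha_v+m_v/2$. Integrating out the common factor shows that the density of $(R,S)$ is proportional to
$$
\prod_vr_v^{\gamma_v}\,\Big\{\sum_vr_v\big(1+\tfrac12s_v^\top\Sigma_v^{-1}s_v\big)\Big\}^{-\sum_v\gamma_v}.
$$
This function is continuous and positive. Deleting a coordinate of $S_v$ gives a model of the same form. Deleting an edge coordinate gives two independent models of this form. So Assumption 1 holds.

By Theorem 2, it remains to condition on one coordinate.

**An edge coordinate.** Let $e=(v,v')$, and put $G=G_v+G_{v'}$ and $p=G_v/G$. The variable $G$ is gamma with shape $\alpha_v+\alpha_{v'}$ and is independent of $p$ (see Lukacs, 1955). Conditioning on $R_e$ fixes $p$.

Contract $e$ to one vertex, carrying the gamma variable $G$ and the normal vector $(N_v,N_{v'})$. The remaining edge coordinates differ from those of the contracted model by constants. The vectors $S_v$ and $S_{v'}$ differ by the positive factors $p^{-1/2}$ and $(1-p)^{-1/2}$. The conditional copula is therefore that of the contracted model, whatever the value of $p$.

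**A Student coordinate.** Condition on $S_{v,1}=s$, and put $\kappa=1+s^2/(2\Sigma_{v,11})$. Then $G'=\kappa G_v$ is gamma with shape $\alpha_v+\frac12$ and unit rate. The other coordinates of $S_v$ can be written as
$$
\mu s+\sqrt\kappa\,N'/\sqrt{G'}.
$$
Here $\mu$ and $N'$ are the coefficient vector and the residual from regressing the remaining normal coordinates on $N_{v,1}$. The residual is independent of $(G_v,N_{v,1})$.

Replacing $G_v$ by $G'$ shifts the incident edge coordinates by $\pm\log\kappa$. So the conditional copula is that of the model with $(G',N')$ at $v$, whatever the value of $s$. ∎
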